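# Limits of cluster tests for objects in noisy images and percolation on small-world graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langovoy and Wittich detect an object in a noisy $N\times N$ image by thresholding it and searching for a large black cluster on the square lattice. For objects that contain a square of side $\varphi\gg\log N$, they bound both error probabilities by $e^{-c\varphi}$. We find, up to constant factors, how far this exponent can be raised when the noise and the threshold are fixed. We allow every test that judges black clusters one at a time, and every graph on the pixels, possibly random, whose clusters have bounded mean size in pure noise. Tests that use grey values need a moment condition, which Gaussian noise satisfies.

For connected unions of blocks of side $\gg\sqrt{\log N}$, the best exponent is given by a deterministic partition problem, and the size of the largest cluster attains it on a suitable graph. On the square lattice the best exponent for squares is $\varphi^{4/3}$. For nondecreasing $g_j\ge2$, one graph can give the exponent $\varphi^2/g_j$ at all sides $\varphi=2^j$ between $\log N$ and $N$ if and only if $\sum_j 1/(g_j\log g_j)$ stays bounded. In particular, the best uniform exponent is $\varphi^2\log\log N/\log N$. For a road of unknown course made of $n\le N/(2\varphi)$ squares, the best exponent is $\varphi^2\sqrt n$, whereas scanning gives $\varphi^2n$.

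**Keywords:** image analysis, signal detection, percolation, error exponent, lower bound, small-world graph.

## 1. Introduction

In this paper, we determine how accurate the percolation method of object detection can be made.

The method is due to Langovoy and Wittich (2011a). A noisy picture is thresholded so that black pixels are subcritical in the background and supercritical in the object. An object is reported if depth-first search finds a large black cluster. This takes linear time. If the object contains a square of side $\varphi\gg\log N$, both errors have probability at most $e^{-c\varphi}$.

Such an object has at least $\varphi^2$ pixels, so there is room for improvement. One can change the cluster size at which an object is reported. One can replace size by another feature of a cluster, as in the cluster mass test (Bullmore et al., 1999) or the upper level set scan (Patil and Taillie, 2003). Finally, one can change which pixels count as neighbours. Langovoy and Wittich (2011b, Section 2.3), who work with planar graphs, ask how the choice of lattice affects the test.

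We optimize over all three choices together. We keep two features of the method: the background is subcritical, and each cluster is judged on its own. Our main result bounds the error exponent of every such procedure by the cost of cutting the object into small pieces. For connected objects made of large blocks, it also shows that cluster size attains this bound once suitable random links are added to the lattice.

We then solve the cutting problem for squares of unknown size and for roads of unknown course. An unknown size costs a factor $\log N/\log\log N$ in the exponent. An unknown course costs the square root of the road's length-to-width ratio.

The closest statistical study is Arias-Castro and Grimmett (2013). It compares the signal strengths at which the largest cluster test, the upper level set scan and the ordinary scan become consistent on the usual lattice. We fix the signal, study the error exponent, and let the graph vary.

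For planar bond percolation in a box of side $\varphi$, Cerf and Forien (2021) estimate the probability that the largest cluster lies on the wrong side of $\varphi^a$. Their exponents are $\varphi^a$ in the subcritical phase and $\varphi^{2-a/2}$ in the supercritical phase. These balance at $a=4/3$, so for cluster size on the square lattice this exponent is essentially theirs. Lower tails of the largest cluster in particular long-range models are studied by Biskup (2004) and by Jorritsma, Komjáthy and Mitsche (2024). We know of no earlier limit on error exponents that is specific to cluster tests and covers all subcritical graphs.

Sections 2 and 3 describe the objects and the statistical model. Section 4 defines the graphs and tests that we allow. Section 5 contains the algorithm and the results, of which Theorem 1 is the main one. All proofs are in Section 6.

## 2. Basic framework

We work under the following assumptions.

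⟨**A1**⟩ The screen is $\{1,\dots,N\}^2$. An object is a nonempty set of pixels.

⟨**A2**⟩ The noise is independent and identically distributed over the pixels. Its law does not depend on $N$.

Three kinds of objects will be used.

- $\mathcal S(\varphi)$ is the class of objects that contain a $\varphi\times\varphi$ square. This is the class of Langovoy and Wittich (2011a).
- A *road* is a union of $n$ disjoint $\varphi\times\varphi$ squares in which each square shares a full side with the next. It may turn in any way. $\mathcal R(\varphi,n)$ is the class of objects that contain such a road.
- Let $\ell=\ell(N)\le N$ be an integer with $\ell^2/\log N\to\infty$. The cells of a fixed grid of mesh $\ell$ that lie inside the screen are called *blocks*. A nonempty union of blocks is *thick* if it is connected through common sides.

**Remark 1.** Suppose $\ell\le\varphi/4$. The blocks inside a $\varphi\times\varphi$ square form a rectangle with sides at least $\varphi/2$. The blocks inside two consecutive squares of a road also form a rectangle. Hence every such square or road has a thick subset containing at least a quarter of its pixels.

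## 3. Statistical model

If the object is $K$, we observe
$$Y_x=\mathbf 1_K(x)+\sigma\varepsilon_x$$
at each pixel $x$. We write $\mathbb P_K$ for the corresponding probability and $\mathbb P_\emptyset$ for that of pure noise. Both include any randomness used by the test. The law of $Y_x$ is $P_0$ outside the object and $P_1$ inside it.

For a given test, let $\alpha$ be the probability of false detection and $\beta(K)$ the probability of missing $K$.

**Definition 1.** The *accuracy* of a test on a class $\mathcal K$ of objects is
$$-\log\Big(\alpha+\max_{K\in\mathcal K}\beta(K)\Big).$$
Its accuracy at $K$ is its accuracy on $\{K\}$.

In these terms, Langovoy and Wittich prove that their test has accuracy at least $c\varphi$ on $\mathcal S(\varphi)$. Throughout, $c$ and $C$ denote positive constants that do not depend on $N$ or on the object.

## 4. Thresholding and graphs on the screen

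Fix a threshold $\theta$, and call $x$ *black* if $Y_x\ge\theta$. Put $p_i=P_i([\theta,\infty))$, and let $p_c$ be the critical probability of site percolation on $\mathbb Z^2$.

⟨**A3**⟩ The threshold does not depend on $N$, and $0<p_0<p_c<p_1<1$.

Let $G=G_N$ be any graph whose vertices are the pixels. It may be random, provided that it is independent of the picture. A *cluster* is a connected component of the subgraph induced by the black pixels. We write $C(x)$ for the cluster of $x$, which is empty if $x$ is white, and $x\leftrightarrow y$ for the event $y\in C(x)$.

**Definition 2.** The graphs $G_N$ are *subcritical* if there is a constant $\chi$ such that $\mathbb E_\emptyset|C(x)|\le\chi$ for all $N$ and $x$.

In a subcritical graph each pixel has expected degree at most $\chi/p_0^2$. Once the graph is stored, depth-first search therefore finds all clusters in expected time $O(N^2)$.

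**Definition 3.** For a set $D$ of pixels, let $\overline D$ be $D$ together with its neighbours in $G$. A *cluster test* is given by a measurable rule
$$\psi\big(G,D,(Y_x)_{x\in\overline D}\big)\in\{0,1\}.$$
It reports an object if $\psi=1$ for at least one cluster $D$. The *maximum cluster test with cutoff $k$* is the case $\psi=\mathbf 1\{|D|\ge k\}$.

The rule may use the position, shape and grey values of a cluster, and it may be designed for the class of objects at hand. For rules that use grey values we need one more assumption.

⟨**A4**⟩ The laws $P_0$ and $P_1$ are equivalent, and $L=dP_1/dP_0$ satisfies
$$\kappa:=\int L^2\,dP_0<\infty,\qquad \lambda:=\int\log^+(1/L)\,dP_0<\infty .$$

This holds for Gaussian noise. If a test uses only the colours, we replace $P_0,P_1$ by the Bernoulli laws with parameters $p_0,p_1$. Then ⟨A4⟩ holds automatically.

The following deterministic quantity will govern the accuracy.

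**Definition 4.** A *kernel* is a symmetric function $W\ge0$ on pairs of pixels with $\sum_yW(x,y)\le1$ for every $x$. For a partition $\pi$ of $K$, let $s(\pi)$ be the size of its largest part. Let $\operatorname{cut}_W(\pi)$ be the sum of $W(x,y)$ over ordered pairs of pixels of $K$ in different parts. The *cutting cost* of $K$ is
$$\Phi_W(K)=\min_\pi\big(s(\pi)+\operatorname{cut}_W(\pi)\big).$$

Every subcritical graph defines a kernel,
$$W_G(x,y)=\chi^{-1}\,\mathbb P_\emptyset(x\leftrightarrow y).\tag{1}$$

## 5. Object detection

Assumptions ⟨A1⟩–⟨A4⟩ are in force from now on. The algorithm below takes a kernel $W$ and a target $f\ge0$. The constants $\delta,\eta>0$ depend only on $p_0,p_1$ and are chosen in Section 6. For blocks $B,B'$, put $W(B,B')=\sum_{x\in B,\,y\in B'}W(x,y)$.

**Algorithm 1 (Detection with random links).**

- *Step 0.* Start from the square lattice. For each unordered pair of distinct pixels, lying in blocks $B$ and $B'$, add independent Poisson numbers of two kinds of edges:
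  - *short links*, with mean $\delta\ell^{-2}$, if $B$ and $B'$ are equal or share a side;
  - *long links*, with mean $\delta\ell^{-4}W(B,B')$.
- *Step 1.* Threshold the picture at $\theta$.
- *Step 2.* Find the clusters of the resulting graph by depth-first search.
- *Step 3.* Report an object if and only if some cluster has at least $\frac\eta2\max(f,\ell^2)$ pixels.

The graph does not depend on $f$, so one search serves all targets.

**Theorem 1.**

1. *Let $G_N$ be subcritical. For every object $K$, every cluster test on $G_N$ has accuracy at $K$ at most*
$$C\big(\Phi_{W_G}(K)+\log|K|\big),$$
*where $C$ depends only on $p_0,\chi,\kappa,\lambda$.*
2. *For every kernel $W$, the graph of Algorithm 1 is subcritical with $\chi=1/\delta$.*
3. *For all large $N$, all kernels $W$ and all $f\ge0$, Algorithm 1 has accuracy at least $c\max(f,\ell^2)$ on the objects that contain a thick set $K$ with $\Phi_W(K)\ge f$. Here $c$ depends only on $p_0,p_1$.*

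When the graph can be chosen, the shapes and grey values of clusters thus gain at most a constant factor on thick objects.

**Corollary 1.** *For any subcritical graphs $G_N$ there are subcritical graphs $G_N'$ and $c>0$ with the following property for large $N$. If a cluster test on $G_N$ has accuracy $f$ on a class of thick objects, then a maximum cluster test on $G'_N$ has accuracy at least $cf$ on that class.*

We now apply Theorem 1 in three situations. The first is the original one.

**Theorem 2.** *Let $\varphi\le N$ and $\varphi/\log N\to\infty$. On the square lattice, every cluster test has accuracy at most $C\varphi^{4/3}$ on $\mathcal S(\varphi)$. For large $N$, a maximum cluster test has accuracy at least $c\varphi^{4/3}$.*

Next we allow any subcritical graph. As with the lattice, the same graph must serve objects of different sizes, while the decision rule may depend on the size.

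**Theorem 3.** *Let $j_-\le j_+$ be integers with $4^{j_-}/\log N\to\infty$ and $2^{j_+}\le N$. Let $2\le g_{j_-}\le\dots\le g_{j_+}$. All these numbers may depend on $N$. The following statements are equivalent.*

(a) *There are subcritical graphs $G_N$ and $c>0$ such that, for all large $N$ and every $j\in[j_-,j_+]$, some cluster test on $G_N$ has accuracy at least $c\,4^j/g_j$ on $\mathcal S(2^j)$.*

(b) *Statement* (a) *holds with maximum cluster tests.*

(c) $\displaystyle\limsup_{N\to\infty}\ \sum_{j=j_-}^{j_+}\frac1{g_j\log g_j}<\infty .$

Taking $g_j$ constant, and then $g_j=j(\log j)^a$, gives two explicit cases.

**Corollary 2.** *Suppose that one subcritical graph must serve all dyadic sides $\varphi$ between $\log N$ and $N$.*

1. *Accuracy of order $\varphi^2/g(N)$, with $g(N)\ge2$, is attainable by cluster tests if and only if $g(N)\ge c\log N/\log\log N$ for some $c>0$ and all large $N$.*
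2. *For $a\ge0$, accuracy of order $\varphi^2/\big(\log\varphi\,(\log\log\varphi)^a\big)$ is attainable by cluster tests if and only if $a>0$.*

**Remark 2.** In the first case, the optimal kernel that we construct is of order $\|x-y\|_\infty^{-2}/\log N$ at distances in $[2^{j_-},2^{j_+})$. This is the inverse-square law of the small-world graph of Kleinberg (2000), which gives equal weight to every scale.

For roads there is a loss even when the graph is designed for the given width and length.

**Theorem 4.** *Let $\varphi^2/\log N\to\infty$ and $1\le n\le N/(2\varphi)$. On any subcritical graphs, every cluster test has accuracy at most $C\varphi^2\sqrt n$ on $\mathcal R(\varphi,n)$. For large $N$, Algorithm 1 with suitable $\ell$, $W$ and $f$ has accuracy at least $c\varphi^2\sqrt n$ on this class.*

**Remark 3.** These losses come from the use of clusters. There are at most $N^24^n$ roads. Consider the scan that reports an object when, in some road, the fraction of black pixels exceeds $(p_0+p_1)/2$. By Hoeffding's inequality it has accuracy at least $c\varphi^2n$ when $\varphi^2/\log N\to\infty$. Squares are the case $n=1$. See Arias-Castro, Candès and Durand (2011) for the general theory of scans.

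**Remark 4.** Subcriticality cannot be dropped: on the complete graph, this scan is itself a cluster test. We make no claim about thresholds that vary with $N$, and we have not optimized the constants.

## 6. Proofs

We use two standard facts about site percolation on $\mathbb Z^2$. They appear as Theorems 3 and 5 in Langovoy and Wittich (2011a). For the first, see Aizenman and Newman (1984) and Bollobás and Riordan (2006). For the second, see Kesten (1982, Chapter 11), or Grimmett (1999, Lemma 11.22) for the bond version.

**(P1)** At $p_0<p_c$, the size $X$ of the cluster of the origin satisfies $\mathbb Ee^{tX}<\infty$ for some $t>0$.

**(P2)** At $p_1>p_c$, there are $\eta_0,c_0>0$ such that, for large $b$, a $b\times b$ square has at least $\eta_0b$ disjoint black left-right crossings with probability at least $1-e^{-c_0b}$.

A top-bottom crossing meets every left-right crossing. Call a $b\times b$ square *good* if it contains a lattice-connected black set of at least $\eta_0b^2$ pixels. After decreasing $c_0$, (P2) gives, for large $b$ and any such square inside the object,
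$$\mathbb P(\text{the square is not good})\le e^{-c_0b}.\tag{2}$$

We fix $\delta>0$ with $\mathbb Ee^{7\delta X}\le2$, and we put $\eta=\eta_0/16$.

### Proof of Theorem 1

**Part I.** We first prove the bound for all cluster tests. The idea is that a test with rare false detections seldom reacts to one small piece of the object. If no cluster is influenced by two different pieces, the test then misses the whole object.

**Lemma 1.** *Let $\pi=\{Q_1,\dots,Q_q\}$ be a partition of $K$. Every cluster test satisfies*
$$\beta(K)+q\,\big(\alpha\,\kappa^{s(\pi)}\big)^{1/2}\ \ge\ \exp\big(-\lambda\chi p_0^{-2}\operatorname{cut}_{W_G}(\pi)\big).\tag{3}$$

*Proof.* Let $(U_x,V_x)$ be independent pairs, independent of $G$, each a maximal coupling of $P_0$ and $P_1$. Thus
$$\mathbb P(V_x=U_x\mid U_x)=\min\{1,L(U_x)\}.$$
For a set $S$ of pixels, let $Y^S$ equal $V$ on $S$ and $U$ elsewhere. Then $Y^S$ is distributed as a picture with object $S$.

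Call distinct pixels $x,y$ *related* if $G$ has a self-avoiding path from $x$ to $y$ whose interior vertices, if any, are all black in $U$. This event does not depend on $U_x$ or $U_y$. Its probability is therefore $p_0^{-2}\,\mathbb P_\emptyset(x\leftrightarrow y)$.

Let $Z$ be the set of pixels of $K$ that are related to a pixel of $K$ in another part. By (1),
$$\mathbb E|Z|\le\chi p_0^{-2}\operatorname{cut}_{W_G}(\pi).\tag{4}$$

Let $E$ be the event that $V=U$ on $Z$. Since $Z$ is determined by $U$ and $G$,
$$\mathbb P(E\mid U,G)=\exp\Big(-\sum_{x\in K}\mathbf 1\{x\in Z\}\log^+\frac1{L(U_x)}\Big).$$
The event $\{x\in Z\}$ is independent of $U_x$, so the sum has mean $\lambda\,\mathbb E|Z|$. By Jensen's inequality,
$$\mathbb P(E)\ge e^{-\lambda\mathbb E|Z|}.\tag{5}$$

Suppose that $E$ occurs. Call $x$ *altered* if $x\in K$ and $V_x\ne U_x$. No altered pixel lies in $Z$. Let $D$ be a cluster of $Y^K$. We claim that all altered pixels of $\overline D$ lie in one part of $\pi$.

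Indeed, any two of them are joined by a self-avoiding path with interior in $D$. Consider two successive altered pixels on this path. The pixels between them are black in $Y^K$ and unaltered, so they are black in $U$. The two altered pixels are thus related. Since they are not in $Z$, they lie in the same part. This proves the claim.

It follows that $Y^K=Y^{Q_i}$ on $\overline D$ for some $i$. Then $D$ is also a cluster of $Y^{Q_i}$, and $\psi$ gives it the same value in both pictures. Hence, on $E$, either the test misses the object in $Y^K$, or it reports an object in some $Y^{Q_i}$. So
$$\mathbb P(E)\le\beta(K)+\sum_{i=1}^q\mathbb P_{Q_i}(\text{an object is reported}).$$
By the Cauchy–Schwarz inequality,
$$\mathbb P_{Q_i}(\text{an object is reported})=\mathbb E_\emptyset\Big[\mathbf 1\{\text{an object is reported}\}\prod_{x\in Q_i}L(Y_x)\Big]\le\big(\alpha\kappa^{|Q_i|}\big)^{1/2}.$$
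Together with (4), (5) and $\kappa\ge1$, this gives (3). ∎

Suppose that $\alpha+\beta(K)\le e^{-f}$ with $f\ge0$. The left side of (3) is then at most $(|K|+1)e^{-f/2}\kappa^{s(\pi)/2}$. Therefore
$$f\le s(\pi)\log\kappa+2\lambda\chi p_0^{-2}\operatorname{cut}_{W_G}(\pi)+2\log(|K|+1).$$
We take the partition that attains $\Phi_{W_G}(K)\ge1$. Statement 1 follows.

**Part II.** We now treat pure noise. In Algorithm 1 the expected number of links at a pixel is at most $6\delta$: at most $5\delta$ short links and $\delta$ long ones.

Explore $C(x)$ with a list that initially contains only $x$. At each step, remove one entry from the list. If its colour has already been revealed, do nothing more. Otherwise reveal its black lattice cluster among the unrevealed pixels, together with the white boundary of that cluster. If the entry is white, this cluster is empty. Then reveal all unexamined links at the newly found black pixels, and put their other endpoints on the list.

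Given the past, the number $X'$ of newly found black pixels is stochastically at most $X$. Given also these pixels, the number of new entries is Poisson with mean at most $6\delta X'$. Consider
$$\exp(\delta\cdot\text{number of black pixels found})\cdot2^{\text{length of the list}}.$$
At each step this is multiplied by a factor of conditional mean at most $\frac12\mathbb Ee^{7\delta X}\le1$. It is therefore a nonnegative supermartingale, and it starts at $2$.

The list eventually empties, and then all of $C(x)$ has been found. Hence $\mathbb E_\emptyset e^{\delta|C(x)|}\le2$, which proves statement 2. It also shows that, with cutoff $k$,
$$\alpha\le2N^2e^{-\delta k}.\tag{6}$$

**Part III.** It remains to bound the probability of a miss. We use a form of the sprinkling argument of Ajtai, Komlós and Szemerédi (1982).

**Lemma 2.** *Let $M$ be a set of vertices that meets at most $\nu$ components of a finite graph. Add independent Poisson numbers of edges, with means $J(x,y)$. Suppose that, however the components are grouped into classes of fewer than $k$ vertices, the sum of $J$ over unordered pairs of $M$ in different classes is at least $\Lambda$. Then all components of the new graph have fewer than $k$ vertices with probability at most $2^\nu e^{-\Lambda/2}$.*

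*Proof.* Let the edges arrive as Poisson processes during the time interval $[0,1]$. Let $\nu_t$ be the number of components that meet $M$ at time $t$. Put $\xi_t=2^{\nu_t}$ if all components have fewer than $k$ vertices, and $\xi_t=0$ otherwise.

The process $\xi_t$ never increases. While it is positive, edges that at least halve it arrive at rate at least $\Lambda$. Thus $\frac d{dt}\mathbb E\xi_t\le-\frac\Lambda2\mathbb E\xi_t$, and
$$\mathbb P(\xi_1>0)\le\mathbb E\xi_1\le2^\nu e^{-\Lambda/2}.\qquad∎$$

Call a block *full* if it contains a set of at least $\eta\ell^2$ black pixels that is connected by lattice edges and short links inside the block. In each full block choose one such set by a fixed rule, and call it the *core*. The short links turn the surface-order estimate (2) into a volume-order one.

**Lemma 3.** *There is $c_1>0$ such that, for large $\ell$, a block inside the object is full with probability at least $1-e^{-c_1\ell^2}$.*

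*Proof.* Fix $b$ so large that (2) holds, $2e^{-c_0b/2}\le e^{-1}$, and $b^{-2}\log2\le\delta\eta^2/4$. The block contains $r=\lfloor\ell/b\rfloor^2\ge\ell^2/(4b^2)$ disjoint squares of side $b$. The probability that at least half of them are not good is at most $2^re^{-c_0br/2}\le e^{-r}$.

Otherwise, choose a connected black set of at least $\eta_0b^2$ pixels in each good square, and let $M$ be their union. Then $|M|\ge2\eta\ell^2$, and $M$ meets at most $\ell^2/b^2$ black lattice components of the block.

Any grouping into classes of fewer than $\eta\ell^2$ pixels separates at least $\eta^2\ell^4$ unordered pairs of $M$. Apply Lemma 2 to the short links between black pixels of the block, with $\Lambda=\delta\eta^2\ell^2$. The block fails to be full with conditional probability at most
$$2^{\ell^2/b^2}e^{-\delta\eta^2\ell^2/2}\le e^{-\delta\eta^2\ell^2/4}.\qquad∎$$

Now let the object contain a thick set $K$ with $\Phi_W(K)\ge f$. Since $\ell^2/\log N\to\infty$, (6) gives the required bound on $\alpha$. If $f<\ell^2$, one full block is enough for detection, and Lemma 3 completes the proof. Assume therefore that $f\ge\ell^2$, so that the cutoff is $k=\eta f/2$.

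Fix a spanning tree of the blocks of $K$ whose edges join blocks with a common side. A *defect* is either a block of $K$ that is not full, or a tree edge between two full blocks whose cores are not joined by a short link.

Different blocks are full independently. Given the picture and the short links inside the blocks, different tree edges are defects independently, each with probability at most $e^{-\delta\eta^2\ell^2}$. Put $c_2=\min(c_1,\delta\eta^2)$. There are at most $2N^2$ possible defects. So, for large $N$ and every integer $u\ge1$,
$$\mathbb P(\text{at least }u\text{ defects})\le\big(2N^2e^{-c_2\ell^2}\big)^u\le e^{-c_2\ell^2u/2}.$$
Take $u=\lceil f/(8\ell^2)\rceil$. Outside an event of probability at most $e^{-c_2f/16}$, the number $d$ of defects is less than $f/(8\ell^2)$.

Condition on a picture and short links for which this holds, and let $M$ be the union of the cores in $K$. The tree has degrees at most $4$, so deleting the defects leaves at most $1+3d$ pieces. Hence $M$ meets at most $1+3d$ clusters before the long links are added.

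Consider any grouping of these clusters into classes of fewer than $k$ pixels. It defines a partition $\pi$ of $K$. Full blocks are put in the same part when their cores lie in the same class, and all remaining pixels are singletons. Each core occupies at least a fraction $\eta$ of its block, so $s(\pi)\le k/\eta=f/2$. Since $\Phi_W(K)\ge f$, we get $\operatorname{cut}_W(\pi)\ge f/2$.

Ordered pairs with a pixel in a block that is not full contribute at most $2d\ell^2\le f/4$ to this cut. The sum of $W(B,B')$ over unordered pairs of full blocks in different parts is therefore at least $f/8$. The expected number of long links between the cores of $B$ and $B'$ is at least $\delta\eta^2W(B,B')$.

Lemma 2 now applies to the long links between black pixels, with $\Lambda=\delta\eta^2f/8$. The probability of a miss is at most
$$e^{-c_2f/16}+2^{1+3f/(8\ell^2)}\,e^{-\delta\eta^2f/16}.$$
As $f\ge\ell^2\to\infty$, this is at most $e^{-cf}$ for large $N$. Theorem 1 is proved. ∎

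### Proof of Corollary 1

Let $G'_N$ be the graph of Algorithm 1 with $W=W_G$. By statement 1 of Theorem 1, every object of the class has cutting cost at least $f'=\max(0,\,f/C-2\log N)$. Statement 3 gives accuracy at least $c\max(f',\ell^2)$. This is at least $cf/(2C)$ once $\ell^2\ge2\log N$. ∎

### Proof of Theorem 2

Put $b=\lceil\varphi^{2/3}\rceil$, and let $K$ be a $\varphi\times\varphi$ square. On the square lattice, $\|x-y\|_1\le|C(x)|$ for every $y\in C(x)$. By (P1), the lattice is subcritical and
$$\sum_y\|x-y\|_1\,\mathbb P_\emptyset(x\leftrightarrow y)\le\mathbb EX^2<\infty .$$
A uniformly shifted grid of mesh $b$ separates $x$ and $y$ with probability at most $\|x-y\|_1/b$. Some shift therefore gives a partition of $K$ with $s(\pi)\le b^2$ and $\operatorname{cut}_{W_G}(\pi)\le C\varphi^2/b$. Theorem 1 gives the upper bound.

For the lower bound, use the cutoff $k=\eta_0b^2$. The object contains at least $\varphi^2/(4b^2)$ disjoint squares of side $b$, and it is missed only if none of them is good. By (2), this has probability at most $e^{-c_0\varphi^2/(4b)}$. Also $\alpha\le N^2\,\mathbb P(X\ge k)\le2N^2e^{-\delta k}$. The sum of the two bounds is at most $e^{-c\varphi^{4/3}}$ for large $N$. ∎

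### Proof of Theorem 3

We start with a lower bound on cutting costs. Diameters are measured in the maximum norm. For weights $w_i\ge0$ with $\sum_iw_i\le1$, the formula
$$W(x,y)=\frac14\sum_iw_i\,4^{-i}\,\mathbf 1\{\|x-y\|_\infty<2^i\}\tag{7}$$
defines a kernel.

**Lemma 4.** *Suppose that, for each $i$ in a nonempty finite set $I$, the set $K$ can be divided into at most $n_i$ sets of diameter less than $2^i$. Then the kernel* (7) *satisfies*
$$\Phi_W(K)\ge\min\Big\{\min_{i\in I}\frac{|K|}{2n_i},\ \ \frac{|K|^2}8\sum_{i\in I}\frac{w_i}{4^in_i}\Big\}.$$

*Proof.* It suffices to consider partitions with $s(\pi)\le|K|/(2n_i)$ for all $i\in I$. By the Cauchy–Schwarz inequality, at least $|K|^2/n_i$ pairs in $K\times K$ are at distance less than $2^i$. At most $|K|s(\pi)\le|K|^2/(2n_i)$ pairs lie in a common part of $\pi$. So the $i$-th term of (7) contributes at least $w_i4^{-i}|K|^2/(8n_i)$ to the cut. ∎

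Put $m_j=\lceil\log_4g_j\rceil\ge1$. As $g_j\ge2$, the ratio $m_j/\log g_j$ lies between two positive absolute constants. Thus (c) says that $\sum_j1/(g_jm_j)$ stays bounded. Clearly (b) implies (a).

**Part I.** We show that (c) implies (b). Take $\ell=2^{j_--2}$, and use (7) with
$$w_i=\frac1S\Big(\frac1{g_im_i}+\mathbf 1\{i=j_-\}\Big)\quad(j_-\le i\le j_+),\qquad S=1+\sum_{i=j_-}^{j_+}\frac1{g_im_i}.$$
By (c), $S$ is bounded.

Fix $j$, and let $I=\{i:\max(j_-,\,j-m_j+1)\le i\le j\}$. Either $I$ contains $j_-$, or it has $m_j$ elements, each with $w_i\ge1/(Sg_jm_j)$. In both cases $\sum_{i\in I}w_i\ge1/(Sg_j)$.

By Remark 1, a square of side $2^j$ contains a thick set $K$ with $|K|\ge4^j/4$. For $i\in I$ we may take $n_i=4^{j-i}\le4^{m_j-1}<g_j$. Lemma 4 gives
$$\Phi_W(K)\ge\frac{4^j}{128\,S\,g_j}.$$
The kernel does not depend on $j$, so (b) follows from statements 2 and 3 of Theorem 1.

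**Part II.** We show that (a) implies (c). We sort pairs of pixels by dyadic scale, a device familiar from the depth-reduction argument of Valiant (1977).

Fix a square $\Sigma$ of side $2^{j_+}$ in the screen, with its dyadic subdivision. For $1\le i\le j_+$, let $|\Sigma|v_i$ be the sum of $W_G(x,y)$ over ordered pairs in $\Sigma$ whose smallest common dyadic square has side $2^i$. Since $W_G$ is a kernel,
$$\sum_iv_i\le1.\tag{8}$$

Let $j\in[j_-,j_+]$ and $0\le h\le j$. Partition each dyadic square of side $2^j$ into dyadic squares of side $2^h$. The average cut of these partitions is $4^j\sum_{i=h+1}^jv_i$. Apply statement 1 of Theorem 1 to a square whose cut is at most the average. By (a),
$$\frac{c\,4^j}{g_j}\le C\Big(4^h+4^j\sum_{i=h+1}^jv_i+j\log4\Big).\tag{9}$$

Fix an integer $m_0\ge0$ with $C4^{-m_0}\le c/3$. Suppose that $g_j\le j^2$, and take $h=j-m_j-m_0$. Since $j\ge j_-\to\infty$, for large $N$ we have $h\ge0$. Moreover, the first and last terms on the right of (9) then each contribute at most a third of the left side. With $c'=c/(3C)$ we obtain
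$$\sum_{i=j-m_j-m_0+1}^jv_i\ \ge\ \frac{c'}{g_j}.\tag{10}$$

We now bound $\sum_j1/(g_jm_j)$. The indices with $g_j>j^2$ contribute at most $\sum_jj^{-2}$. The sets $I_m=\{j:m_j=m\}$ are disjoint intervals, because $g_j$ is nondecreasing. The first $m+m_0$ indices of the sets $I_m$ contribute in total at most
$$\sum_{m\ge1}\frac{m+m_0}{m\,4^{m-1}}<\infty .$$

For every remaining $j\in I_m$, inequality (10) holds and its range of summation lies in $I_m$. Each $i\in I_m$ belongs to at most $m+m_0$ of these ranges. By (8), the remaining indices contribute at most
$$\sum_{m\ge1}\frac{m+m_0}{c'm}\sum_{i\in I_m}v_i\le\frac{1+m_0}{c'}.$$
None of the three bounds depends on $N$. Theorem 3 is proved. ∎

### Proof of Theorem 4

Put $m=\lceil\sqrt n\,\rceil$. Split a road into *runs* of $m$ consecutive squares, the last run possibly shorter. There are at most $m$ runs, each of diameter less than $m\varphi$.

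**Part I.** We construct the test. Take $\ell=\lfloor\varphi/4\rfloor$. Choose $i$ with $m\varphi\le2^i<2m\varphi$, and use (7) with the single weight $w_i=1$. By Remark 1, every road contains a thick set $K$ with $|K|\ge n\varphi^2/4$. Lemma 4, with $n_i=m\le2\sqrt n$, gives
$$\Phi_W(K)\ge\min\Big\{\frac{n\varphi^2}{8m},\ \frac{n^2\varphi^2}{512\,m^3}\Big\}\ge2^{-12}\varphi^2\sqrt n .$$
Statement 3 of Theorem 1 gives the claimed accuracy.

**Part II.** For the converse, let $W$ be any kernel. We show that a straight road with random direction and position is cheap to cut.

Let $\gamma$ be uniform on $[0,1]$, and let $K_\gamma\subset\mathbb Z^2$ be the road formed by the squares
$$B_t=\varphi\cdot\big(\lfloor\gamma t\rfloor,\ t-\lfloor\gamma t\rfloor\big)+\{0,\dots,\varphi-1\}^2,\qquad0\le t<n.$$
Every $x\in B_t$ satisfies
$$t\varphi\le x_1+x_2<(t+2)\varphi,\qquad|x_1-\gamma(x_1+x_2)|\le3\varphi.\tag{11}$$

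For $z\in\mathbb Z^2$, let $H(z)$ be the number of $x\in K_\gamma$ such that $x+z$ lies in a different run of $K_\gamma$. Put $\rho=\|z\|_1/\varphi$. If $x\in B_t$ and $x+z\in B_{t'}$, then $|t-t'|\le\rho+2$ by (11). A pixel counted by $H(z)$ thus lies within $\rho+2$ squares of a junction between runs. Hence
$$H(z)\le2m(\rho+2)\varphi^2.\tag{12}$$

If $H(z)>0$, then (11) also gives $|z_1-\gamma(z_1+z_2)|\le6\varphi$. Equivalently, $|z_2-(1-\gamma)(z_1+z_2)|\le6\varphi$. It follows that $\|z\|_1\le|z_1+z_2|+12\varphi$. For $\rho\ge24$ this forces $|z_1+z_2|\ge\rho\varphi/2$, and so it confines $\gamma$ to an interval of length at most $24/\rho$. Combining this with (12), we get
$$\mathbb EH(z)\le52\,m\varphi^2\qquad\text{for every }z.$$

Translate $K_\gamma$ by an independent uniform vector in $\{1,\dots,\lceil N/2\rceil\}^2$. The resulting road $K$ lies in the screen, because $n\varphi\le N/2$. Let $\pi$ be its partition into runs. Two given pixels $x,y$ lie in different runs of $K$ with probability at most $4N^{-2}\,\mathbb EH(y-x)$. Since $\sum_{x,y}W(x,y)\le N^2$,
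$$\mathbb E\operatorname{cut}_W(\pi)\le208\,m\varphi^2 .$$
Also $s(\pi)\le m\varphi^2$. So some road has $\Phi_W(K)\le209\,m\varphi^2$.

Take $W=W_G$ and apply statement 1 of Theorem 1 to this road. The accuracy is at most $C\big(209\,m\varphi^2+\log(n\varphi^2)\big)$, which is at most a constant times $\varphi^2\sqrt n$. Theorem 4 is proved. ∎
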